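# Estimation of the coefficient of tail dependence away from the diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coefficient of tail dependence η is usually estimated as the tail index of the minimum of two standardized variables. We ask whether directions other than the diagonal can improve the rate. We consider copulas whose joint tail on $[0,t]^2$ is homogeneous up to a remainder $O(t^{1/\eta+\tau})$, with $\tau>0$ given, and require error bounds that are valid uniformly over such copulas. We construct a rank-based estimator with a data-driven error bound of this kind. Under a regularity condition on the first partial derivatives of the true copula, and with unknown margins, no uniformly valid confidence interval has length of smaller order. For $\eta<1$ the optimal order is the univariate one, $n^{-\eta\tau/(1+2\eta\tau)}$. For $\eta=1$ it solves an explicit equation involving the tail copula near the axes, and it can be as small as $n^{-\tau/(1+\tau)}$. For the Hüsler–Reiss copula and $\tau=1$ this gives $n^{-1/2+o(1)}$ instead of $n^{-1/3}$. For the survival Clayton copula with parameter $\theta=\tau>1+\sqrt2$ it is faster than $n^{-1/2}$.

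*Keywords:* coefficient of tail dependence, honest confidence interval, local rate of convergence, ranks, second order condition.

## 1 Introduction

A basic task in bivariate extreme value statistics is to decide how fast the probability of a joint exceedance decays. Let $(X,Y)$ have continuous marginal distribution functions $F_X$ and $F_Y$, and put

$$U=1-F_X(X),\qquad V=1-F_Y(Y),\qquad C(x,y)=\mathbb P(U\le x,\,V\le y).$$

In the model of Ledford & Tawn (1996), $q(t):=C(t,t)$ is regularly varying at zero with index $1/\eta$, where $\eta\in(0,1]$. Asymptotic dependence forces $\eta=1$. Extrapolating with an asymptotically dependent model therefore relies on η being very close to one, and one wants to know how close the data can show it to be.

The usual estimators of η are based on the $m$ largest minima of the rank-standardized components, or on counts of such minima. We refer to Peng (1999) and Draisma *et al.* (2004), and to Goegebeur & Guillou (2013) and Israelsson *et al.* (2021) for bias-corrected versions. The M-estimators of Lalancette *et al.* (2021) use a fixed bivariate window. All these limit theories have the normalization $\sqrt m$. If the second order term has size $t^\tau$, balancing it against $m^{-1/2}$ gives the rate

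$$n^{-\eta\tau/(1+2\eta\tau)}.\tag{1}$$

In the univariate problem this rate is optimal when only a bound on the second order term is available (Hall & Welsh, 1984; Drees, 2001).

Beirlant *et al.* (2011) allowed a weighted minimum, with a parameter $w$. This amounts to counting observations in rectangles $[0,x]\times[0,Lx]$ with $L=w/(1-w)$. Goegebeur & Guillou (2013, Section 4.2), who treat $\eta<1$, consider $w$ unimportant for estimating η and take $L=1$. We ask whether the direction can affect the *rate* at which η can be determined.

A fast rate at a single value of η can always be obtained by shrinking towards that value. We therefore measure accuracy by the length, at the true distribution, of confidence intervals that are valid over the whole model. This criterion is borrowed from nonparametric function estimation (Cai *et al.*, 2013); see Carpentier & Kim (2014) for uniformly valid intervals for a univariate tail index.

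We determine the optimal order at every regular copula of a second order class with given τ. For $\eta<1$ it is (1), so the diagonal suffices. For $\eta=1$ it is smaller than (1) if and only if

$$\int_1^\infty \frac{dL}{L^{2+1/\tau}D(L)}=\infty,\tag{2}$$

where $D(L)$ is the smaller of the limits of $\mathbb P(V>Lx\mid U\le x)$ and $\mathbb P(U>Lx\mid V\le x)$ as $x\downarrow0$. The improvement comes from the fact that the margins of the ranks are fixed, and it is obtained from directions that approach an axis as $n$ grows.

The closest earlier result is that of Draisma *et al.* (2004). They showed that for $\eta=1$ the asymptotic variance of the rank-based Hill estimator carries the factor $1-\lim_{t\downarrow 0} q(t)/t$. This variance remains positive unless the tail dependence is complete. Marginal constraints were also exploited by Einmahl & Segers (2009), in estimating the spectral measure at the usual rate. We know of no earlier result in which they improve the rate of uniformly valid inference on η.

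Section 2 presents the estimator and its accuracy, Section 3 the lower bounds, and Section 4 some examples. The proofs of the main results are in the appendix.

## 2 A multi-directional estimator for η

Fix $\tau>0$ and write $\alpha=1/\eta$ and $p=1+1/\tau$. For $M\ge2$, let $\mathcal C_M$ be the set of copulas satisfying the following condition, and let $\mathcal C=\bigcup_M\mathcal C_M$.

**Condition $\mathcal C_M$.** *There are $\alpha\in[1,M]$ and a function $c$ on $[0,\infty)^2$, homogeneous of order α, such that $c(1,1)\ge1/M$ and*

$$|C(x,y)-c(x,y)|\le M(x\vee y)^{\alpha+\tau},\qquad (x,y)\in[0,1]^2.\tag{3}$$

As the limit of $t^{-\alpha}C(tx,ty)$, the function $c$ is nondecreasing and 2-increasing.

Suppose that the second order condition $\mathcal{SO}$ of Goegebeur & Guillou (2013) holds with rate function $q_1(t)=O(t^\tau)$. Then $C(tx,ty)/q(t)$ converges at rate $O(t^\tau)$, uniformly on the quarter circle. Iterating this at $x=y=2^{-1/2}$, and using the slow variation of $t^{-\alpha}q(t)$, gives $q(t)=\text{const}\cdot t^\alpha\{1+O(t^\tau)\}$. Hence $C\in\mathcal C$.

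For $\eta=1$ we have $D=D_1\wedge D_2$, where $D_1(L)=1-c(1,L)$ and $D_2(L)=1-c(L,1)$. Put

$$\Psi(\varepsilon)=\begin{cases}\varepsilon^{2+\alpha/\tau},&\eta<1,\\[4pt]\displaystyle \varepsilon^{1+p}\int_1^\infty\frac{L^{-1-p}}{\varepsilon+D(L)}\,dL,&\eta=1,\end{cases}$$

and define the *local rate* $\varepsilon_n=\varepsilon_n(C)$ by

$$n\Psi(\varepsilon_n)=1.$$

For $\eta<1$ this is (1). For $\eta=1$, $\Psi(\varepsilon)/\varepsilon^p$ is nondecreasing and $\Psi(\varepsilon)/\varepsilon^{1+p}$ is nonincreasing. In both cases $\varepsilon_n$ is well defined and $\varepsilon_{2n}\asymp\varepsilon_n$. We may thus suppose that there are $2n$ independent observations, split into a pilot half and a main half.

Let $R_i$ and $S_i$ be the ranks of $X_i$ and $Y_i$ within the main half, counted from the top, and set

$$\hat e(x,y)=n^{-1}\#\{i:R_i\le nx,\ S_i>ny\},\qquad N(t)=\#\{i:R_i\vee S_i\le nt\}.$$

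Let $\tilde e$ be the version of $\hat e$ computed from the pilot half. Put $f(z)=1/\max\{1,\log_2(1/z)\}$ and $f(0)=0$, so that $f(2^{-\alpha})=\eta$.

**The diagonal.** Let $\hat t$ be the smallest $t\in\{1,1/2,1/4,\dots\}$ with $N(t)\ge t^{-2\tau}$, and put

$$\hat\eta_0=f\{N(\hat t)/N(2\hat t)\},\qquad \hat\varepsilon_0=\hat t^{\,\tau}.$$

This is the estimator of Peng (1999) with a data-driven threshold.

**Directions near an axis.** The proportion $1-\hat e(x,Lx)/x$ estimates $x^{\alpha-1}c(1,L)$, so comparing $x$ with $2x$ identifies α. When $\eta=1$, its variance is roughly $D_1(L)/(nx)$, which can be far below $1/(nx)$. The price is a bias of order $(Lx)^{1+\tau}/x$. This suggests combining many directions, all with the same bias bound δ, by inverse variance weighting.

For $\delta\in\{1/2,1/4,\dots\}$ and integer $j$, let

$$x_j=\delta^{1/\tau}2^{-jp},\qquad y_j=2^jx_j,\qquad J=\{j\ge0:nx_j\delta\ge1\},$$

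so that $y_j^{1+\tau}=\delta x_j$. From the pilot half compute

$$\tilde d_j=\delta+\frac{\tilde e(x_j,y_j/8)}{x_j},\qquad \tilde I=\sum_{j\in J}\frac{nx_j}{\tilde d_j},\qquad w_j=\frac{nx_j}{\tilde d_j\tilde I}.$$

Let $\hat\delta$ be the smallest δ with $\delta^2\tilde I\ge1$. Since $\tilde d_0\le2$, it exists for large $n$, and $\hat\delta\le\bar\delta:=2(2/n)^{1/(1+p)}$. With $\delta=\hat\delta$, put

$$\hat s_r=1-\sum_{j\in J}w_j\frac{\hat e(rx_j,ry_j)}{rx_j}\quad(r=1,2),\qquad \hat\eta_1=f\Big(\frac{\hat s_1}{2\hat s_2}\Big),\qquad \hat\varepsilon_1=\frac{\hat\delta}{\hat s_2}.$$

If $\hat s_2=0$, set $\hat\eta_1=1$ and $\hat\varepsilon_1=\infty$. Interchanging $X$ and $Y$ gives $(\hat\eta_2,\hat\varepsilon_2)$.

Finally, $(\hat\eta,\hat\varepsilon)$ is whichever of the three pairs has the smallest second component. It depends only on the ranks and on τ.

**Theorem 1.** *(i) For every $M$,*

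$$\lim_{\Gamma\to\infty}\ \limsup_{n\to\infty}\ \sup_{C\in\mathcal C_M}\mathbb P\big(|\hat\eta-\eta|>\Gamma\hat\varepsilon\big)=0.$$

*(ii) For every $C\in\mathcal C$, $\hat\varepsilon=O_{\mathbb P}(\varepsilon_n(C))$.*

Call a sequence of intervals $I_n$ *honest over $\mathcal C_M$ at level $1-\gamma$* if $\liminf_n\inf\mathbb P(\eta\in I_n)\ge1-\gamma$. The infimum runs over all distributions with continuous margins and $C\in\mathcal C_M$. By Theorem 1, the intervals $\hat\eta\pm\Gamma\hat\varepsilon$ are honest for some $\Gamma=\Gamma(M,\tau,\gamma)$ and have length $O_{\mathbb P}(\varepsilon_n)$. No knowledge of $D$, or of whether $\eta=1$, is needed.

**Corollary 1.** *Let $C\in\mathcal C$ with $\eta=1$. Then $n^{-\tau/(1+\tau)}\lesssim\varepsilon_n\lesssim n^{-\tau/(1+2\tau)}$. Moreover, $\varepsilon_n=o(n^{-\tau/(1+2\tau)})$ if and only if (2) holds.*

This follows from $0\le D\le1$ and monotone convergence in the definition of Ψ.

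**Corollary 2.** *If in addition $D(L)\asymp L^{-\beta}$ for some $\beta>0$, then*

$$\varepsilon_n\asymp\begin{cases}n^{-\tau/(1+2\tau)},&\beta<1+1/\tau,\\ (n\log n)^{-\tau/(1+2\tau)},&\beta=1+1/\tau,\\ n^{-\frac{\tau}{1+\tau}\frac{\beta}{1+\beta}},&\beta>1+1/\tau.\end{cases}$$

Indeed, the integral in Ψ then has order $\int_1^{\varepsilon^{-1/\beta}}L^{\beta-1-p}\,dL+\varepsilon^{p/\beta-1}$.

## 3 Optimality and the information in the minimum

### 3.1 A lower bound at every regular copula

For the lower bound we need an integrated version of (3) for the first partial derivatives. It is imposed only on the copula at which the length is evaluated.

**Condition $\mathcal R$.** *We have $C\in\mathcal C$ and, uniformly in $0<y\le t\le1$,*

$$\int_0^t|\partial_1C(u,y)-\partial_1c(u,y)|\,du+\int_0^t|\partial_2C(y,v)-\partial_2c(y,v)|\,dv=O(t^{\alpha+\tau}).$$

The derivatives exist almost everywhere by monotonicity. No density is required.

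**Theorem 2.** *Let $C$ satisfy Condition $\mathcal R$. There are constants $M_0$ and $B$, depending on $C$ and τ, with the following property. If intervals $I_n$, computed in any way from the sample, are honest over $\mathcal C_{M_0}$ at level $1-\gamma$, then for every $\kappa\in(0,1)$,*

$$\liminf_{n\to\infty}\mathbb P_C\big(|I_n|\ge\kappa\,\varepsilon_n(C)\big)\ge1-2\gamma-B\sqrt\kappa .\tag{4}$$

Thus $\varepsilon_n$ is the exact order of attainable accuracy at $C$, with no logarithmic gap. When $\eta=1$, the alternatives used in the proof are asymptotically independent.

### 3.2 Procedures based on the minimum

If the margins are known, observing the minimum of the standardized components is the same as observing $U\vee V$. The faster rates cannot be obtained from this variable.

**Proposition 1.** *Let $C\in\mathcal C$ with $\eta=1$, and suppose that $q'$ is bounded away from zero almost everywhere on $[1/3,1]$. There are $M_0$ and $B$ such that all intervals that are functions of the variables $U_i\vee V_i$, and are honest over $\mathcal C_{M_0}$ at level $1-\gamma$, satisfy (4) with $\varepsilon_n(C)$ replaced by $n^{-\tau/(1+2\tau)}$.*

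For such copulas, under (2), the bivariate ranks give a strictly better rate than the exact minima. We do not prove the analogous bound for arbitrary functions of the rank-based minima.

## 4 Some bivariate distributions

• **The Farlie–Gumbel–Morgenstern, Frank and Ali–Mikhail–Haq distributions**

For these examples of Goegebeur & Guillou (2013), $C$ is analytic near the origin and $c$ is its lowest order Taylor term. Condition $\mathcal R$ therefore holds with their values of $(\eta,\tau)$, namely $(1/2,1)$, $(1/3,1)$ or $(1/3,2)$. The local rates are $n^{-1/4}$, $n^{-1/5}$ and $n^{-2/7}$, and the diagonal attains them.

• **Extreme value distributions**

Let $\ell$ be a stable tail dependence function with $\ell(1,1)<2$, and put $x'=-\log(1-x)$. Then

$$C(x,y)=x+y-1+e^{-\ell(x',y')},\qquad c(x,y)=x+y-\ell(x,y).$$

The function $\pi(l)=\partial_1\ell(1,l)$ is nonincreasing with values in $[0,1]$, and

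$$\partial_1C(u,y)-\partial_1c(u,y)=\pi(y/u)-e^{u'-\ell(u',y')}\pi(y'/u').$$

For $u,y\le t\le1/2$, the exponential is $1+O(t)$, and $y'/u'$ is within a factor $\rho=1+O(t)$ of $y/u$. A change of variables gives

$$\int_0^t\{\pi(y/(\rho u))-\pi(\rho y/u)\}\,du\le(\rho-1/\rho)\,t=O(t^2).$$

So (3) and Condition $\mathcal R$ hold with $\eta=\tau=1$. Also $q'\ge2-\ell(1,1)$, so by Proposition 1 the exact minima cannot beat $n^{-1/3}$.

For the logistic model $\ell=(x^\theta+y^\theta)^{1/\theta}$, we have $D(L)\asymp L^{1-\theta}$. The local rate is $n^{-1/3}$ for $1<\theta<3$, $(n\log n)^{-1/3}$ for $\theta=3$, and $n^{-(\theta-1)/(2\theta)}$ for $\theta>3$.

For the Hüsler–Reiss model with parameter $\lambda\in(0,\infty)$, we have $D(L)\le\Phi\{\lambda-(\log L)/(2\lambda)\}$, where Φ is the standard normal distribution function. This decays faster than any power of $L$. Hence $\varepsilon_n=n^{-1/2+o(1)}$ for every such λ.

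• **The survival Clayton distribution**

Here $C=(x^{-\theta}+y^{-\theta}-1)^{-1/\theta}$ and $c=(x^{-\theta}+y^{-\theta})^{-1/\theta}$, with $\theta>0$. We have

$$\partial_1C(x,y)=\{1+(x/y)^\theta-x^\theta\}^{-1-1/\theta},$$

so $|\partial_1C-\partial_1c|\le(1+1/\theta)x^\theta$. Thus Condition $\mathcal R$ holds with $\eta=1$ and $\tau=\theta$. Also $D(L)\asymp L^{-\theta}$. For $\theta>(1+\sqrt5)/2$ we obtain

$$\varepsilon_n\asymp n^{-\theta^2/(1+\theta)^2}.$$

This is $o(n^{-1/2})$ when $\theta>1+\sqrt2$. No estimator with error of exact order $m^{-1/2}$, $m\le n$, can match it, however well its bias is corrected.

## 5 Conclusion

We have found the optimal order of honest inference on η at every regular copula of a second order class. The direction does not affect this order when $\eta<1$. When $\eta=1$, the univariate rate can be improved exactly when (2) holds.

The results concern orders of magnitude. The exponent τ is treated as given, the constant Γ has not been calibrated, and finite sample performance has not been examined. The upper bound also relies on (3) holding up to the axes, as it does under $\mathcal{SO}$ with $q_1(t)=O(t^\tau)$.

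## Appendix: Proofs

### A.1 Three lemmas

In A.1 and A.2, implicit constants depend only on $M$ and τ unless stated otherwise, and $O_{\mathbb P}$ is uniform over $\mathcal C_M$. We take $n$ large and $\delta\le\bar\delta$. Put $e(x,y)=x-C(x,y)=\mathbb P(U\le x,V>y)$. Let $e_n$ be its empirical version, based on the pairs $(U_i,V_i)$ of the half in question.

**Lemma 1.** *Let $0<x,y\le3/4$ and $0<h\le1/3$. Outside an event of probability at most $4/\{nh^2(x\wedge y)\}$, for all $i$,*

$$U_i\le x(1-h)\ \Rightarrow\ R_i\le nx\ \Rightarrow\ U_i\le x(1+h),$$

*and likewise for $V_i$, $S_i$ and $y$. In particular,*

$$e_n\big(x(1-h),y(1+h)\big)\le\hat e(x,y)\le e_n\big(x(1+h),y(1-h)\big).$$

*Proof.* Let $G_n$ be the empirical distribution function of the $U_i$. The implications hold if $G_n(x(1-h))\le x\le G_n(x(1+h))$. By Chebyshev's inequality this fails with probability at most $2/(nh^2x)$. The same argument applies to the $V_i$. ∎

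For $j\ge-4$ put $d_j=d_j(\delta)=\delta+e(x_j,y_j)/x_j$. As in Lalancette *et al.* (2021), the regularity of $c$ that we need follows from the model itself.

**Lemma 2.**

*(a) For λ in a fixed compact subset of $(0,\infty)$, $\delta+e(\lambda x_j,\lambda y_j)/x_j\asymp d_j$, with constants depending also on that subset. Moreover $d_{j+1}\lesssim d_j$.*

*(b) If $\delta\le\delta'\le\bar\delta$, then $d_j(\delta')\lesssim(\delta'/\delta)\,d_j(\delta)$.*

*(c) Let $j\ge0$, $r\in\{1,2\}$ and $0<h\le1/3$. If $u/(rx_j)$ and $v/(ry_j)$ lie in $[1-h,1+h]$, then*

$$|e(u,v)-e(rx_j,ry_j)|\lesssim x_j(hd_{j-2}+\delta).$$

*Proof.* Write $g(L)=c(1,L)$. If $u\asymp x_j$ and $v\asymp y_j$, then (3) and $y_j^{1+\tau}=\delta x_j$ give

$$e(u,v)/u=1-u^{\alpha-1}g(v/u)+O(\delta).\tag{5}$$

In particular $u^{\alpha-1}g(v/u)\le1+O(\delta)$. Applied at $(2u,2v)$, this shows that $u^{\alpha-1}g(v/u)\le2^{1-\alpha}+O(\delta)$. Hence

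$$\alpha-1\lesssim\delta+e(u,v)/u.\tag{6}$$

Multiplying $(u,v)$ by λ changes (5) by $O(\alpha-1+\delta)$. Using (6) at both points proves the first claim in (a). The second follows from $e(x_{j+1},y_{j+1})\le e(x_{j+1},2^jx_{j+1})$.

Since $1-u^{\alpha-1}g(2^j)$ is nonincreasing in $u$, (5) gives $d_j(\delta')\le d_j(\delta)+O(\delta')$. As $d_j(\delta)\ge\delta$, this proves (b).

For (c), let $\rho=(1+h)/(1-h)\le2$ and $L\in\{2^j/\rho,2^j\}$. Since $c$ is 2-increasing and homogeneous, for $1\le\lambda\le2$ we have

$$g(\rho L)-g(L)\le c(\lambda,\rho L)-c(\lambda,L)\le2^\alpha\{g(\rho L/\lambda)-g(L/\lambda)\}.$$

Sum this over the values $\lambda=1,\rho,\rho^2,\dots$ not exceeding 2, of which there are $\gtrsim1/h$. The sum telescopes, and by (5) and (a),

$$x_j^{\alpha-1}\{g(\rho L)-g(L)\}\lesssim h\,x_j^{\alpha-1}\{g(2^{j+1})-g(2^{j-2})\}\lesssim hd_{j-2}.$$

Now compare (5) at $(u,v)$ and at $(rx_j,ry_j)$. Changing the argument of $g$ costs $O(hd_{j-2})$. Changing $u^{\alpha-1}$ costs $O(h(\alpha-1))$, and changing the divisor $u$ costs $O(hd_j)$. By (6) and (a), the last two are also $O(hd_{j-2})$. ∎

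Put $\Theta(\delta)=\delta^2\sum_{j\ge0}nx_j/d_j$, and let $\delta_*$ be the smallest dyadic δ with $\Theta(\delta)\ge1$. Since $n\delta^{1+p}/2\le\Theta(\delta)\le2n\delta^p$, it exists and $\delta_*\le\bar\delta$.

**Lemma 3.** *The ratios $\hat\delta/\delta_*$ and $\delta_*/\hat\delta$ are $O_{\mathbb P}(1)$. So is $\max_{j\in J}d_{j-2}/\tilde d_j$, evaluated at $\delta=\hat\delta$.*

*Proof.* Lemma 2(b) gives

$$\Theta(\delta')\gtrsim(\delta'/\delta)^p\,\Theta(\delta),\qquad\delta\le\delta'\le\bar\delta.\tag{7}$$

By Lemma 2(a) and a shift of the index, replacing $d_j$ by $d_{j-2}$ or $d_{j-4}$ changes Θ by a bounded factor. In each of these sums, the terms with $j\notin J$ contribute at most $\sum_{j\ge 0,\,j\notin J}nx_j\delta\le2$.

Apply Lemma 1 to the pilot half, with $h=1/3$, at all points $(x_j,y_j/8)$ with $j\in J$ and $\delta\le\bar\delta$. The failure probabilities sum to $O(\bar\delta)$. Put $k_j=nx_j\delta$. On the complementary event Ω,

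$$k_j+Z_j^-\le nx_j\tilde d_j\le k_j+Z_j^+,$$

where the $Z_j^\pm$ are binomial. By Lemma 2(a),

$$k_j+\mathbb EZ_j^-\asymp nx_jd_{j-2},\qquad k_j+\mathbb EZ_j^+\asymp nx_jd_{j-4}.$$

Let $\Gamma\ge2$. The event $k_j+Z_j^-<(k_j+\mathbb EZ_j^-)/\Gamma$ is empty unless $k_j+\mathbb EZ_j^->\Gamma k_j$. By Chebyshev's inequality its probability is therefore at most $4/(\Gamma k_j)$. Since $\sum_{J}1/k_j\le2$, we obtain, for each fixed δ and all $\Gamma>0$,

$$\mathbb P\Big(\Omega,\ \max_{j\in J}d_{j-2}/\tilde d_j>\Gamma\Big)\lesssim1/\Gamma.\tag{8}$$

It follows that $\mathbb P(\Omega,\delta^2\tilde I\ge1)\lesssim\Theta(\delta)$. Summing over δ, with (7) and $\Theta(\delta_*/2)<1$, gives $\mathbb P(\Omega,\hat\delta\le2^{-i}\delta_*)\lesssim2^{-ip}$ for $i\ge1$.

Next let $\delta=2^i\delta_*$ with $i$ large. If $\delta>\bar\delta$, then $\hat\delta\le\delta$ surely. Otherwise put $a_j=\delta^2nx_j/d_{j-4}$ and $A=\sum_Ja_j$, so that $A\gtrsim2^{ip}$ by (7). The Cauchy–Schwarz inequality gives

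$$A^2\le\delta^2\tilde I\,\sum_{j\in J}a_j\tilde d_j/d_{j-4}.$$

The last sum has expectation $O(A)$ on Ω. By Markov's inequality, $\mathbb P(\Omega,\hat\delta>2^i\delta_*)\lesssim2^{-ip}$.

This proves the first assertion. The second follows by applying (8) to the $2i+1$ dyadic values between $2^{-i}\delta_*$ and $2^i\delta_*$. ∎

### A.2 Proof of Theorem 1

Note that $|f(z)-\eta|\lesssim|z-2^{-\alpha}|$ for all $z\ge0$.

*The diagonal.* Put $t_*=n^{-1/(\alpha+2\tau)}$ and $m=nt_*^\alpha=t_*^{-2\tau}$, which tends to infinity uniformly. Let $t\asymp t_*$ and apply Lemma 1 with $h=\Gamma/\sqrt{nt}\lesssim\Gamma/\sqrt m$. This places $N(t)$ between two binomial variables with means $c(1,1)nt^\alpha+O(\Gamma\sqrt m)$ and variances $O(m)$. Hence

$$N(t)=c(1,1)nt^\alpha+O_{\mathbb P}(\sqrt m).$$

As $t^{2\tau}N(t)$ is nondecreasing, $\hat t\asymp t_*$ with probability tending to one. Only boundedly many dyadic values are then involved. Thus $\hat\varepsilon_0\asymp m^{-1/2}$ with probability tending to one, and $\hat\eta_0-\eta=O_{\mathbb P}(\hat\varepsilon_0)$. This proves (ii) for $\eta<1$.

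*The other directions.* Condition on a pilot half for which $d_{j-2}\le\Gamma\tilde d_j$ for all $j\in J$, at $\delta=\hat\delta$. By Lemma 3 this event has probability close to one for large Γ.

Put $h_j=\Gamma(j+1)/\sqrt{nx_j}$. For $j\in J$ we have $j\lesssim\log n$ and $nx_j\ge1/\bar\delta$, so $h_j\le1/3$ for large $n$. By Lemma 1, outside an event of probability $O(\Gamma^{-2})$, $1-\hat s_r$ lies between

$$T^\pm=\sum_{j\in J}\frac{w_j}{rx_j}\,e_n\big(rx_j(1\pm h_j),\,ry_j(1\mp h_j)\big).$$

We have $w_jd_{j-2}\le\Gamma nx_j/\tilde I$, $nx_0\le2\tilde I$ and $\tilde I\ge\delta^{-2}$. Lemma 2(c) therefore gives

$$\Big|\mathbb ET^\pm-\sum_{j\in J}w_j\frac{e(rx_j,ry_j)}{rx_j}\Big|\lesssim\delta+\frac{\Gamma^2}{\tilde I}\sum_{j\in J}(j+1)\sqrt{nx_j}\lesssim\Gamma^2\delta .$$

The rectangle in the $j$th term of $T^\pm$ has probability $O(x_jd_{j-2})$. Bound the probability of the intersection of rectangles $i\le j$ by that of rectangle $j$. Then

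$$\operatorname{Var}T^\pm\lesssim\frac1n\sum_{i\le j}\frac{w_iw_jd_{j-2}}{x_i}\le\frac\Gamma{\tilde I}\sum_i\frac{w_i}{x_i}\sum_{j\ge i}x_j\lesssim\Gamma\delta^2 .$$

Together with (5), these bounds show that

$$\hat s_r=r^{\alpha-1}s+O_{\mathbb P}(\hat\delta),\qquad s=\sum_{j\in J}w_jx_j^{\alpha-1}g(2^j).$$

Hence $\hat s_1-2^{1-\alpha}\hat s_2=O_{\mathbb P}(\hat\delta)$, and so $\hat\eta_1-\eta=O_{\mathbb P}(\hat\varepsilon_1)$. The same holds for $\hat\eta_2$, and a union bound over the three pairs proves (i).

Finally let $\eta=1$. Then $s\ge1/M$, so $\hat\varepsilon_1=O_{\mathbb P}(\delta_*)$. By (5), $d_j\asymp\delta+D_1(2^j)$. Since $D_1$ is monotone, $\Theta\asymp n\Psi_1$, where $\Psi_i$ denotes Ψ with $D_i$ in place of $D$. As $\Psi\le\Psi_1+\Psi_2$, for each $n$ we have $n\Psi_i(\varepsilon_n)\ge1/2$ for $i=1$ or $i=2$. Since $\Psi_i(\varepsilon)/\varepsilon^p$ is nondecreasing, the corresponding $\delta_*$ is $O(\varepsilon_n)$. This proves (ii). ∎

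### A.3 Proof of Theorem 2

We use Le Cam's two-point method. Constants may now depend on $C$. We identify measures with their distribution functions, write $P$ for the law of $(U,V)$, and put $z=x\vee y$.

For small ε we construct a law $P_\varepsilon$ on $[0,1]^2$ with continuous margins, whose copula $C_\varepsilon$ and coefficient $\eta_\varepsilon$ satisfy

$$C_\varepsilon\in\mathcal C_{M_0},\qquad \eta-\eta_\varepsilon\asymp\varepsilon,\qquad d_H^2(P,P_\varepsilon)\lesssim\Psi(\varepsilon).\tag{9}$$

Here $d_H$ is the Hellinger distance, and $M_0$ is also taken so large that $C\in\mathcal C_{M_0}$.

This suffices. Map both laws to the original scale by $(u,v)\mapsto(F_X^{-1}(1-u),F_Y^{-1}(1-v))$. Choose $\varepsilon\asymp\kappa\varepsilon_n$ such that $\eta-\eta_\varepsilon\ge\kappa\varepsilon_n$. The total variation distance between the laws of the two samples is then $O(\sqrt{n\Psi(\varepsilon)})=O(\sqrt\kappa)$. Under $P$, an honest interval thus contains both η and $\eta_\varepsilon$ with probability at least $1-2\gamma-O(\sqrt\kappa)-o(1)$.

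We shall use the following consequence of the triangle inequality. If $\mu=(1+\psi)P+\sigma$, where $\psi\ge-1$ and σ is a measure of total mass $|\sigma|$, then

$$d_H(P,\mu/|\mu|)\le2d_H(P,\mu)\le2\|\psi\|_{L^2(P)}+2|\sigma|^{1/2}.\tag{10}$$

**The case η = 1.** We add mass near the axes. The joint distribution function stays nearly homogeneous of order one, while the margins become nearly proportional to $x^{1-\varepsilon}$.

*Step 1: the added mass.* Put

$$t=\varepsilon^{1/\tau},\qquad p'=\frac{1+\tau}{\tau+\varepsilon},\qquad x(L)=tL^{-p'}.$$

Let ν be the measure on $[1,\infty)$ with $\nu[1,L]=L^{p'\varepsilon}-1$, and let

$$L_*=\inf\Big\{L\ge1:\ D(L)\le\varepsilon\ \text{ or }\ \varepsilon\int_1^L\frac{dl}{lD(l)}\ge1\Big\}.$$

Since $D\le1$, we have $L_*\le e^{1/\varepsilon}$. On $[1,L_*]$ we therefore have $\nu(dL)\asymp\varepsilon\,dL/L$ and $x(L)\asymp tL^{-p}$, and

$$\int_1^{L_*}\frac{\nu(dL)}{D(L)}\lesssim1.\tag{11}$$

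Let $G(u,y)=\mathbb P(V>y\mid U=u)$. By the conditional quantile transform, we may suppose that $V>y$ if and only if $W<G(U,y)$, where $W$ is uniform and independent of $U$. For $L<L_*$ define

$$Q^L(\cdot)=\frac{\mathbb P\{(U,V)\in\cdot\,,\ U\le x(L),\ W\le D(L),\ V>U/2\}}{D(L)}.$$

For $L\ge L_*$, let $Q^L$ be the image of Lebesgue measure on $[0,x(L)]$ under $u\mapsto(u,Lu)$. Put $Q_1=\int Q^L\,\nu(dL)$. Its total mass is $O(\varepsilon t)$.

*Step 2: approximate homogeneity.* The function $c$ is concave, because $x+y-c$ is a stable tail dependence function (de Haan & Ferreira, 2006, Chapter 6). Thus $1-\partial_1c(u,y)=\pi(y/u)$ with π nonincreasing, and

$$D(L)\le D_1(L)=\int_0^1\pi(L/u)\,du\le\pi(L).$$

Let $\chi_L(l)=\{1-\pi(l)/D(L)\}_+$ for $L<L_*$, and $\chi_L(l)=\mathbf 1\{l\ge L\}$ otherwise. In both cases $0\le\chi_L\le1$, and $\chi_L(l)=0$ for $l<L$. Put

$$H^L(x,y)=\int_0^x\chi_L(y/u)\,du,\qquad H_1=\int H^L\,\nu(dL).$$

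Then $H_1$ is homogeneous of order one. It equals $b_1y$ for $x\ge y$, where $b_1\le\int L^{-1}\nu(dL)=O(\varepsilon)$.

Let $L<L_*$. Without the restriction $V>U/2$, the distribution function of $Q^L$ would be

$$\int_0^{x\wedge x(L)}\{1-G(u,y)/D(L)\}_+\,du.$$

The mass removed by this restriction from $\{r<u\le2r\}$ is at most $\int_r^{2r}\{1-G(u,r)/D(L)\}_+du$. On this range $\pi(r/u)\ge D(L)$, so Condition $\mathcal R$ bounds that mass by $O(r^{1+\tau}/D(L))$. Summing over dyadic blocks and using Condition $\mathcal R$ once more gives

$$Q^L(x,y)=H^L(x\wedge x(L),y)+O\Big(\frac{z^{1+\tau}}{D(L)}\Big),\qquad Q^L(x,1)=x\wedge x(L)+O\Big(\frac{x^{1+\tau}}{D(L)}\Big).$$

For $L\ge L_*$ these identities hold without remainders.

The difference $H^L(x,y)-H^L(x\wedge x(L),y)$ lies in $[0,y/L]$. It vanishes unless $L>L_y:=(t/y)^{1/(p'-1)}$. Since $(1-p'\varepsilon)/(p'-1)=\tau$, its ν-integral is

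$$O\big(\varepsilon L_y^{\,p'\varepsilon-1}y\big)=O(y^{1+\tau}).$$

Now integrate over $L$, using (11) and the fact that $Q_1$ is carried by $\{v\ge u/2\}$. We get

$$Q_1(x,y)=H_1(x,y)+O(z^{1+\tau}),\qquad Q_1(1,y)=b_1y+O(y^{1+\tau}),$$

$$Q_1(x,1)=\int_0^x\{(t/u)^\varepsilon-1\}_+\,du+O(x^{1+\tau})=\frac{t^\varepsilon x^{1-\varepsilon}}{1-\varepsilon}-x+O(x^{1+\tau}).$$

The last step uses $1-(t/u)^\varepsilon\le\varepsilon\log(u/t)\le u^\tau/\tau$ for $u>t$.

*Step 3: the copula.* Define $Q_2$, $H_2$ and $b_2$ by interchanging the coordinates. Let $A_1,A_2$ solve $A_1=1+A_2b_2$ and $A_2=1+A_1b_1$, so that $A_i=1+O(\varepsilon)$. Put

$$\mu=P+A_1Q_1+A_2Q_2,\qquad P_\varepsilon=\mu/|\mu|.$$

The linear terms in the margins cancel. The margins of $P_\varepsilon$ are thus $a_ix^{1-\varepsilon}+O(x^{1+\tau})$, with $a_i\to1$ as $\varepsilon\to0$. Its distribution function is $H+O(z^{1+\tau})$, where $H=(c+A_1H_1+A_2H_2)/|\mu|$.

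Put $\alpha_\varepsilon=1/(1-\varepsilon)$. Since copulas are Lipschitz, for $z\le1/2$ we have

$$C_\varepsilon(x,y)=H\big((x/a_1)^{\alpha_\varepsilon},(y/a_2)^{\alpha_\varepsilon}\big)+O\big(z^{\alpha_\varepsilon(1+\tau)}\big).$$

The main term is homogeneous of order $\alpha_\varepsilon$, and its value at $(1,1)$ tends to $c(1,1)$. The remainder is $O(z^{\alpha_\varepsilon+\tau})$. For $z>1/2$, (3) holds by boundedness. So $C_\varepsilon\in\mathcal C_{M_0}$ for a fixed $M_0$, and $\eta_\varepsilon=1-\varepsilon$.

*Step 4: the distance.* The part of $Q_1$ with $L<L_*$ has a $P$-density bounded by $\mathbb E(\zeta\mid U,V)$, where

$$\zeta=\int_1^{L_*}\frac{\mathbf 1\{U\le x(L),\,W\le D(L)\}}{D(L)}\,\nu(dL).$$

Since $D>\varepsilon$ on $[1,L_*)$,

$$\mathbb E\zeta^2=2\iint_{L<L'<L_*}\frac{x(L')}{D(L)}\,\nu(dL')\,\nu(dL)\lesssim\varepsilon^2t\int_1^{L_*}\frac{L^{-1-p}}{D(L)}\,dL\lesssim\Psi(\varepsilon).$$

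The remaining part of $Q_1$ has mass $\int_{L_*}^\infty x(L)\,\nu(dL)\lesssim\varepsilon^pL_*^{-p}$. To compare this with Ψ, write

$$\Psi(\varepsilon)=\varepsilon^p\int_1^\infty\frac{\varepsilon}{\varepsilon+D(L)}\,L^{-1-p}\,dL.$$

If $D(L_*)\le\varepsilon$, the integral over $[L_*,\infty)$ is at least $L_*^{-p}/(2p)$. Otherwise the second condition in the definition of $L_*$ is met, and the integral over $[1,L_*]$ is at least $L_*^{-p}/2$. The remaining mass is thus $O(\Psi(\varepsilon))$. The same bounds hold for $Q_2$, and (10) gives (9).

**The case η < 1.** Here we remove mass near the origin and restore the margins elsewhere.

*Step 1: the perturbation.* Let $t=\varepsilon^{1/\tau}$, so that $\Psi(\varepsilon)=\varepsilon^2t^\alpha=\varepsilon t^{\alpha+\tau}$. Put $\omega(dr)=d(r/t)^\varepsilon$ and

$$\phi(u,v)=\int_0^t\mathbf 1\{u\vee v\le r\}\,\omega(dr)\in[0,1].$$

From $q(r)\lesssim r^\alpha$ we get $\mathbb E\phi\lesssim t^{\alpha+\tau}$ and $\mathbb E\phi^2\lesssim\Psi(\varepsilon)$.

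Let $E=\{u\le t:\mathbb P(V\le t\mid U=u)>1/2\}$. Let $Q_1$ be the measure with the same first margin as $\phi P$ and the following conditional laws. For $u\notin E$, the second coordinate has the law of $V$ given $U=u$ and $V>t$. For $u\in E$, it is uniform on $(t,1]$. Define $Q_2$ symmetrically, and put

$$\mu=(1-\phi)P+Q_1+Q_2,\qquad Z=|\mu|=1+\mathbb E\phi,\qquad P_\varepsilon=\mu/Z.$$

*Step 2: the copula.* Both margins of μ are Lebesgue measure on $[0,t]$. Since $t^\varepsilon\to1$, for $z\le t$ we have

$$\mu(x,y)=\int_0^z\{C(x,y)-C(x\wedge r,y\wedge r)\}\,\omega(dr)=H(x,y)+O(z^{\alpha+\varepsilon+\tau}).$$

Here $H$ is the same integral with $c$ in place of $C$. It is homogeneous of order $\alpha+\varepsilon$ on the whole quadrant, and $H=(z/t)^\varepsilon\{c+O(\varepsilon z^\alpha)\}$.

For $z\le t/2$ we have $C_\varepsilon(x,y)=\mu(Zx,Zy)/Z$. So (3) holds there with index $\alpha+\varepsilon$ and $c_\varepsilon=Z^{\alpha+\varepsilon-1}H$. For $z>t/2$ we have $z^\varepsilon\asymp1$ and

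$$|C_\varepsilon-C|\lesssim\mathbb E\phi\lesssim z^{\alpha+\tau},\qquad |c_\varepsilon-c|\lesssim\varepsilon\{1+|\log(z/t)|\}z^\alpha\lesssim z^{\alpha+\tau}.$$

Hence $C_\varepsilon\in\mathcal C_{M_0}$ for a fixed $M_0$, and $\eta_\varepsilon=1/(\alpha+\varepsilon)$.

*Step 3: the distance.* The part of $Q_1$ with $u\notin E$ has a $P$-density whose second moment is at most $2\mathbb E\phi^2$. By (10) and symmetry, it remains to show that $\mathbb E(\phi;\,U\in E)\lesssim\Psi(\varepsilon)$.

Choose a constant $K\ge1$ with $2\alpha K^{1-\alpha}\le1/4$, and put $u_0=M(Kt)^{\alpha+\tau}$. Let $u\le r\le t$. Rescaling $(u,r)$ by $Kt/r$, and using (3) with $C(x,y)\le x$, gives

$$c(u,r)\le\{r/(Kt)\}^{\alpha-1}(u+u_0).$$

Monotonicity and homogeneity give $u\,\partial_1c(u,r)\le\alpha c(u,r)$. Therefore $\partial_1c(u,r)\le\tfrac14(r/t)^{\alpha-1}$ for almost all $u\in[u_0,r]$.

Taking $r=t$, Condition $\mathcal R$ shows that the Lebesgue measure $|E|$ is $O(t^{\alpha+\tau})$. For general $r\le t$, the same condition gives

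$$\mathbb P(U\in E,\,U\vee V\le r)\le c(u_0\wedge r,r)+|E|(r/t)^{\alpha-1}+O(r^{\alpha+\tau})\lesssim(r/t)^{\alpha-1}t^{\alpha+\tau}.$$

Integrating against ω over $(0,t]$, and using $\alpha>1$, yields $\mathbb E(\phi;\,U\in E)\lesssim\varepsilon t^{\alpha+\tau}=\Psi(\varepsilon)$. This proves (9). ∎

### A.4 Proof of Proposition 1

Take $t$ and φ as in the last construction, now with $\alpha=1$. Let $\Pi_1,\Pi_2$ be the margins of $\phi P$. Let Λ be the law of $(U,V)$ given $U\wedge V>1/3$, an event of probability at least $1/3$. Its margins $\Lambda_1,\Lambda_2$ have densities at most 3. For small ε,

$$P_\varepsilon=(1-\phi)P-(\mathbb E\phi)\Lambda+\Pi_1\otimes\Lambda_2+\Lambda_1\otimes\Pi_2$$

is a probability measure with uniform margins. It equals $(1-\phi)P$ on $[0,t]^2$, and it is within $O(\mathbb E\phi)$ of $P$ in total variation. Step 2 of the last construction used neither $\alpha>1$ nor Condition $\mathcal R$. With $Z=1$, it shows that $P_\varepsilon\in\mathcal C_{M_0}$ and $\eta_\varepsilon=1/(1+\varepsilon)$.

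The likelihood ratio of $U\vee V$ is $1-\phi$ on $[0,t]$ and 1 on $(t,1/3]$. By the assumption on $q'$, it is $1+O(\mathbb E\phi)$ on $(1/3,1]$. The squared Hellinger distance between the two laws of $U\vee V$ is thus $O(\mathbb E\phi^2)=O(\varepsilon^{2+1/\tau})$. The two-point argument following (9) completes the proof. ∎
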